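\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{\sc Theorem}
\newtheorem{Definition}[Theorem]{\sc Definition}
\newcommand{\real}{\mathbb{R}}

\begin{document}

\title{A proof by orthogonality of the convergence of distributed optimal controls for elliptic hemivariational inequalities with a parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract.}
Gariboldi and Tarzia proved that the optimal controls and states of an elliptic boundary hemivariational inequality converge strongly to those of a mixed Dirichlet--Neumann problem as the heat transfer coefficient tends to infinity. We give a short, self-contained proof under the same hypotheses. The difference between the two states driven by the same control is orthogonal to the test space of the limit problem, while a large coefficient forces it into that space. Hence it tends to zero, uniformly for bounded controls. The theorem of Pythagoras then gives the strong convergence of the optimal controls directly.

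\section{Introduction}

Let $\Omega\subset\real^d$ be a bounded domain with Lipschitz boundary $\Gamma$ and outward normal $n$. The boundary is divided into disjoint parts $\Gamma_1,\Gamma_2,\Gamma_3$ of positive surface measure. Given an internal energy $g\in H=L^2(\Omega)$, a heat flux $q\in L^2(\Gamma_2)$ and a constant $b\in\real$, the stationary temperature $u$ solves
\begin{equation}\label{P}
-\Delta u=g \ \text{ in } \Omega,\qquad u\big|_{\Gamma_1}=0,\qquad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,\qquad u\big|_{\Gamma_3}=b .
\end{equation}
With the same symbol for a function and its trace, set
\begin{gather*}
V=H^1(\Omega),\qquad V_0=\{v\in V\mid v=0\text{ on }\Gamma_1\},\\
K=\{v\in V_0\mid v=b\text{ on }\Gamma_3\},\qquad
K_0=\{v\in V_0\mid v=0\text{ on }\Gamma_3\},\\
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad
L_g(v)=(g,v)_H-\int_{\Gamma_2}qv\,d\Gamma .
\end{gather*}
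By Poincar\'e's inequality, $a$ is an inner product on $V_0$ whose norm $\|\cdot\|_{V_0}$ is equivalent to that of $V$. Problem \eqref{P} presupposes $K\neq\emptyset$, and we fix $k\in K$, so that $K=k+K_0$. The Riesz theorem gives a unique weak solution $u_g$:
\begin{equation}\label{D}
u_g\in K,\qquad a(u_g,v)=L_g(v)\quad\text{for all }v\in K_0 .
\end{equation}

Now replace the condition on $\Gamma_3$ by $-\partial u/\partial n\in\alpha\,\partial j(u)$. Here $\alpha>0$ is a heat transfer coefficient and $\partial j$ is the Clarke gradient of a possibly nonconvex function. The weak form is the hemivariational inequality studied in \cite{GMOT}:
\begin{equation}\label{HVI}
u\in V_0,\qquad a(u,v)+\alpha\int_{\Gamma_3}j^0(u;v)\,d\Gamma\ge L_g(v)
\quad\text{for all }v\in V_0 .
\end{equation}
Its set of solutions, which may have several elements, is denoted by $T_\alpha(g)$.

For $z_d\in H$ and $M>0$, define
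\[
I(g,u)=\frac12\|u-z_d\|_H^2+\frac M2\|g\|_H^2,\qquad J(g)=I(g,u_g).
\]
The two distributed optimal control problems are
\begin{align}
&\text{minimize } J(g) \text{ over } g\in H,\label{OC}\\
&\text{minimize } I(g,u) \text{ over } g\in H,\ u\in T_\alpha(g).\label{OCa}
\end{align}

Gariboldi and Tarzia \cite{GT} showed that \eqref{OCa} has optimal pairs and, as their main theorem, that these converge strongly to the optimal pair of \eqref{OC} as $\alpha\to\infty$. The case of a quadratic $j$ goes back to \cite{GaTa}. See \cite{BGT} for boundary controls and \cite{Review} for a survey. The proof in \cite{GT} extracts weak limits of the controls and of the states. It shows that the limit state solves \eqref{D} and that the limit control is optimal, and then upgrades each convergence to a strong one. It also invokes the convergence theorem for a fixed control, \cite[Theorem~7]{GMOT}, whose proof runs through the argument for the states a second time. Identification of weak limits is also the method of \cite{ST}, for control problems with monotone penalties, and of the recent finite element study \cite{BOT}. For fixed data, \cite{BOST} reaches the limit through the convergence criterion of \cite{GOST}.

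Our aim is a simpler proof of the main theorem of \cite{GT}. We compare $u\in T_\alpha(g)$ with the state $u_g$ of the \emph{same} control, rather than with the optimal limit state. The error $u-u_g$ is then orthogonal to $K_0$. When $\alpha\to\infty$, its weak limits also belong to $K_0$, so they are zero. This one argument handles both the optimal pairs and their competitors, and the Pythagorean identity for $J$ finishes the proof. We take no weak limit of the controls, and we do not have to verify that a limit solves the state equation or is optimal. No earlier convergence theorem is used.

The individual tools are known. Testing with a difference of states, and recovering the boundary value by Fatou's lemma, come from \cite{GMOT,GT}. The orthogonality is an analogue of the Galerkin orthogonality behind C\'ea's lemma, which \cite[Proposition~5]{BOT} uses for the discretization of \eqref{D}. Deducing stability of minimizers from quadratic growth is standard in perturbation analysis \cite{BS}. Our contribution is to use the last two ideas in place of the identification of limits.

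Section~\ref{Prel} lists the hypotheses and the textbook facts we need. Section~\ref{OCP} gives the Pythagorean identity and, for completeness, the existence of states and optimal pairs. The main theorem is proved in Section~\ref{Asym}.

\section{Preliminaries}\label{Prel}

Nonsmooth calculus is needed only on the real line.

\begin{Definition}
For a locally Lipschitz $\varphi\colon\real\to\real$, the Clarke directional derivative and gradient are
\begin{gather*}
\varphi^0(r;s)=\limsup_{y\to r,\ \lambda\to0^+}
\frac{\varphi(y+\lambda s)-\varphi(y)}{\lambda},\\
\partial\varphi(r)=\{\zeta\in\real\mid \zeta s\le\varphi^0(r;s)
\text{ for all }s\in\real\}.
\end{gather*}
\end{Definition}

We use three standard facts.

\begin{itemize}
\item[(F1)] The function $\varphi^0$ is upper semicontinuous on $\real^2$, and $\varphi^0(r;s)=\max\{\zeta s\mid\zeta\in\partial\varphi(r)\}$ \cite[Propositions 2.1.1 and 2.1.2]{C}.

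\item[(F2)] If $r\ne s$, then $\varphi(r)-\varphi(s)=\zeta(r-s)$ for some $\zeta\in\partial\varphi(t)$, with $t$ strictly between $r$ and $s$. This is Lebourg's mean value theorem \cite[Theorem 2.3.7]{C}.

\item[(F3)] A bounded sequence in $V_0$ has a subsequence that converges to some $w\in V_0$ weakly in $V_0$, strongly in $H$, and a.e.\ on $\Gamma_3$ with a majorant in $L^2(\Gamma_3)$. This follows from the compactness of the embedding $V\to H$ and of the trace $V\to L^2(\Gamma)$, together with \cite[Theorem 4.9]{B}.
\end{itemize}

The hypothesis on the superpotential is that of \cite{GMOT,GT}.

\medskip
\noindent $\underline{H(j)}$: The function $j\colon\Gamma_3\times\real\to\real$ satisfies, with constants $c_0,c_1\ge0$:
\begin{itemize}
\item[(a)] $j(\cdot,r)$ is measurable for every $r$;
\item[(b)] for a.e.\ $x$, the function $j(x,\cdot)$ is locally Lipschitz;
\item[(c)] for a.e.\ $x$ and every $r$, all $\zeta\in\partial j(x,r)$ satisfy $|\zeta|\le c_0+c_1|r|$;
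\item[(d)] for a.e.\ $x$ and every $r$, we have $j^0(x,r;b-r)\le0$.
\end{itemize}

The variable $x$ is usually suppressed. For $u,v\in V$, the function $j^0(u;v)$ is measurable, since the upper limit defining it can be taken over rational $y$ and $\lambda$. It is integrable, since (F1) and (c) give
\begin{equation}\label{growth}
|j^0(u;v)|\le(c_0+c_1|u|)\,|v| .
\end{equation}

\section{Optimal control problems}\label{OCP}

We begin with \eqref{OC}. By \eqref{D}, the difference $u_g-u_0$ is the Riesz representative in $K_0$ of $v\mapsto(g,v)_H$. Thus $g\mapsto u_g$ is affine and continuous from $H$ to $V$, and its graph is a closed affine subspace of $H\times H$. For the Hilbert norm $(\frac M2\|g\|_H^2+\frac12\|u\|_H^2)^{1/2}$, the cost $J(g)$ is the squared distance from $(g,u_g)$ to $(0,z_d)$. So \eqref{OC} has exactly one optimal pair $(g^*,u_{g^*})$, the orthogonal projection of $(0,z_d)$ on the graph. By the theorem of Pythagoras,
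\begin{equation}\label{Pyth}
J(g)-J(g^*)=\frac M2\|g-g^*\|_H^2+\frac12\|u_g-u_{g^*}\|_H^2
\quad\text{for all }g\in H.
\end{equation}

The next statement is known. Part (i) is proved in \cite[Theorem~4]{GMOT} with multivalued pseudomonotone operators. We minimize an energy instead, a familiar approach to hemivariational inequalities (see, e.g., \cite{Han}). Part (ii) is proved by the direct method as in \cite{GT}, and is not used in Section~\ref{Asym}.

\begin{Theorem}\label{existence}
Assume $H(j)$ and let $\alpha>0$. Then {\rm(i)} $T_\alpha(g)\neq\emptyset$ for every $g\in H$, and {\rm(ii)} problem \eqref{OCa} has an optimal pair.
\end{Theorem}

\begin{proof}
(i) Subtracting $j(x,b)$ from $j$ does not change $j^0$, so suppose $j(b)=0$. By (F1) and $H(j)$(d), we have $\zeta(t-b)\ge0$ for $\zeta\in\partial j(t)$. Hence (F2) and $H(j)$(c) give
\[
j(r)\ge0,\qquad |j(r)-j(s)|\le(c_0+c_1|r|+c_1|s|)\,|r-s| .
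\]
The energy
\[
E(v)=\frac12a(v,v)-L_g(v)+\alpha\int_{\Gamma_3}j(v)\,d\Gamma
\]
is therefore finite and coercive on $V_0$. Applying (F3) and Fatou's lemma to a minimizing sequence, we obtain a minimizer $u$. For $v\in V_0$ and $0<\lambda\le1$, the inequality $E(u+\lambda v)\ge E(u)$ reads
\[
a(u,v)+\frac\lambda2a(v,v)
+\alpha\int_{\Gamma_3}\frac{j(u+\lambda v)-j(u)}{\lambda}\,d\Gamma\ge L_g(v).
\]
The quotient is dominated by $(c_0+2c_1|u|+c_1|v|)|v|\in L^1(\Gamma_3)$, and its upper limit as $\lambda\to0^+$ is at most $j^0(u;v)$. Fatou's lemma gives \eqref{HVI}.

(ii) Let $(g_n,u_n)$ be a minimizing sequence. Since $M>0$, the controls $g_n$ are bounded in $H$. Taking $v=k-u_n$ in \eqref{HVI} and using $H(j)$(d), we get
\[
\|u_n-k\|_{V_0}^2\le L_{g_n}(u_n-k)-a(k,u_n-k),
\]
so $u_n$ is bounded in $V_0$. Along a subsequence, $g_n\rightharpoonup g$ in $H$ and $u_n$ converges to some $u$ as in (F3). By (F1), \eqref{growth} and Fatou's lemma,
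\[
\limsup_{n\to\infty}\int_{\Gamma_3}j^0(u_n;v)\,d\Gamma
\le\int_{\Gamma_3}j^0(u;v)\,d\Gamma\quad\text{for all }v\in V_0 .
\]
Hence $u\in T_\alpha(g)$. As $I$ is weakly lower semicontinuous, $(g,u)$ is optimal.
\end{proof}

\section{Asymptotic behavior of the optimal controls}\label{Asym}

The main theorem requires the inequality in $H(j)$(d) to be strict away from $b$. We state this hypothesis with the quantifiers placed as they are used in \cite{GMOT,GT}.

\medskip
\noindent $\underline{(H_1)}$: For a.e.\ $x\in\Gamma_3$ and every $r\in\real$, the equality $j^0(x,r;b-r)=0$ implies $r=b$.

\begin{Theorem}[Gariboldi and Tarzia \cite{GT}]\label{main}
Assume $H(j)$ and $(H_1)$. For each $\alpha>0$, let $(g_\alpha,u_\alpha)$ be any optimal pair of \eqref{OCa}. Then, as $\alpha\to\infty$,
\[
g_\alpha\to g^*\ \text{ strongly in }H,\qquad
u_\alpha\to u_{g^*}\ \text{ strongly in }V.
\]
\end{Theorem}

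\begin{proof}
Put $p(x,s)=-j^0(x,b+s;-s)$. For a.e.\ $x$, the function $p(x,\cdot)$ is nonnegative by $H(j)$(d), is lower semicontinuous by (F1), and vanishes only at $0$ by $(H_1)$.

\medskip
\noindent\textbf{Step 1.} \emph{If $u\in T_\alpha(g)$, then $w=u-u_g$ is orthogonal to $K_0$ in $V_0$, and}
\begin{equation}\label{energy}
\|w\|_{V_0}^2+\alpha\int_{\Gamma_3}p(w)\,d\Gamma\le L_g(w)-a(k,w).
\end{equation}

For $v\in K_0$ the integral in \eqref{HVI} vanishes. Testing with $\pm v$ gives $a(u,v)=L_g(v)=a(u_g,v)$, which is the orthogonality. Since $u_g-k\in K_0$, it follows that $a(u,w)=\|w\|_{V_0}^2+a(k,w)$. As $u=b+w$ on $\Gamma_3$, inequality \eqref{energy} is now \eqref{HVI} with $v=-w$.

\medskip
\noindent\textbf{Step 2.} \emph{If $\alpha_n\to\infty$, $g_n$ is bounded in $H$ and $u_n\in T_{\alpha_n}(g_n)$, then $w_n=u_n-u_{g_n}\to0$ in $V$.}

\smallskip
The right side of \eqref{energy} is at most $C\|w_n\|_{V_0}$, with $C$ independent of $n$. Therefore
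\[
\|w_n\|_{V_0}\le C,\qquad \int_{\Gamma_3}p(w_n)\,d\Gamma\le\frac{C^2}{\alpha_n}.
\]
Any subsequence of $w_n$ has a further subsequence converging to some $w$ as in (F3). Lower semicontinuity of $p$ and Fatou's lemma give $\int_{\Gamma_3}p(w)\,d\Gamma=0$, so $w\in K_0$. But $w$ is also orthogonal to $K_0$, because every $w_n$ is. Hence $w=0$. Along this subsequence $w_n$ tends to zero strongly in $H$ and weakly in $V_0$, so \eqref{energy} yields
\[
\|w_n\|_{V_0}^2\le\|g_n\|_H\|w_n\|_H-\int_{\Gamma_2}qw_n\,d\Gamma-a(k,w_n)
\longrightarrow0 .
\]
The first subsequence was arbitrary, so the whole sequence tends to zero.

\medskip
\noindent\textbf{Step 3.} \emph{Convergence of the optimal pairs.}

\smallskip
Let $\alpha_n\to\infty$, and let $(g_n,u_n)$ be the corresponding optimal pairs. Using Theorem~\ref{existence}(i), choose $y_n\in T_{\alpha_n}(g^*)$. Step~2 gives $y_n\to u_{g^*}$, so optimality implies
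\begin{equation}\label{compare}
\frac M2\|g_n\|_H^2\le I(g_n,u_n)\le I(g^*,y_n)=J(g^*)+o(1).
\end{equation}
Thus $g_n$ is bounded, and Step~2 gives $u_n-u_{g_n}\to0$ in $V$. Since $u_{g_n}$ is bounded, it follows that $J(g_n)=I(g_n,u_n)+o(1)$. By \eqref{Pyth} and \eqref{compare},
\[
\frac M2\|g_n-g^*\|_H^2\le J(g_n)-J(g^*)\le o(1).
\]
So $g_n\to g^*$ in $H$. Finally, $u_n=u_{g_n}+(u_n-u_{g_n})\to u_{g^*}$ in $V$, by the continuity of $g\mapsto u_g$.
\end{proof}

Optimality entered only in \eqref{compare}, through one competitor with control $g^*$. The proof therefore also applies if a state $u_{\alpha g}\in T_\alpha(g)$ is selected beforehand for each $g$, and $g_\alpha$ minimizes $J_\alpha(g)=I(g,u_{\alpha g})$. It applies as well to pairs that are optimal only up to an error tending to zero.

\section{Conclusions}

The convergence theorem of \cite{GT} follows, under the original hypotheses $H(j)$ and $(H_1)$, from two orthogonal projections. The state $u_g$ is the projection on $K$ of every solution of the hemivariational inequality with control $g$. With one compactness argument, this makes the state error vanish uniformly for bounded controls. The limit optimal pair is the projection of $(0,z_d)$ on the graph of $g\mapsto u_g$. This turns the uniform convergence of the states into strong convergence of the optimal controls.

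\end{document}
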